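# How Many Objectives Does the Hypervolume Indicator Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objective reduction is used to accelerate hypervolume-based search, but the existing guarantees concern the dominance relation and not the indicator. This study asks how many objectives are needed to preserve the indicator itself. We consider problems with $m$ solutions, each of which is better than the reference point in every objective.

First, we show for $0<\varepsilon\le1$ that any number of objectives can be replaced by $O(\mu^2\varepsilon^{-3}\log m)$ new ones, such that every population of at most $\mu$ solutions keeps its hypervolume up to a factor $e^{\pm\varepsilon}$. Second, we prove that this bound is worst-case optimal up to a constant factor whenever $\mu\ge2$, $\varepsilon$ is below an absolute constant, and $m$ exceeds a fixed power of $\mu/\varepsilon$. Third, we determine the smallest number of objectives that preserves all hypervolumes exactly. As a by-product, in the same parameter range with $\mu=2$, embedding $m$ points of the $\ell_1$ unit ball into $\ell_1$ with additive error $\varepsilon$ takes $\Theta(\varepsilon^{-3}\log m)$ dimensions in the worst case.

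**Keywords**

Many-objective problems, objective reduction, hypervolume indicator, Johnson–Lindenstrauss lemma, lower bounds.

## 1 Motivation

The cost of exact hypervolume computation grows quickly with the number of objectives. For this reason, Brockhoff and Zitzler (2009) ran a hypervolume-based algorithm on a subset of the objectives, chosen to disturb the dominance relation as little as possible. Such an algorithm maximizes the hypervolume of the reduced problem, but it is assessed by the hypervolume of the original one. The theory of objective conflicts does not relate these two quantities.

This raises the question of how many objectives a reduced problem must have if it is to assign nearly the correct hypervolume to every population. Omitting objectives cannot achieve this in general (Example 1), so we allow arbitrary new objectives. For the dominance relation, this freedom is of limited help: some orders on $m$ solutions need $m/2$ objectives (Dushnik and Miller, 1941). For the hypervolume of populations of bounded size, a number logarithmic in $m$ turns out to suffice.

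The contributions are:

- A comparison theorem that bounds hypervolume errors in terms of ideal points;
- A randomized reduction to $O(\mu^2\varepsilon^{-3}\log m)$ objectives for population size $\mu$ and error $\varepsilon\le1$;
- A matching lower bound for $\mu\ge2$, small $\varepsilon$, and $m\ge(\mu/\varepsilon)^C$, which holds even for problems whose dominance relation is induced by two of their objectives;
- An optimal reduction without error, a guarantee for merging nearly nonconflicting objectives, and a tight bound for additive embeddings in $\ell_1$.

Section 2 discusses earlier work. Section 3 develops the comparison theorem, Section 4 presents the reductions and the lower bound, and Section 5 gives applications. The two longer proofs are in the appendices.

## 2 Related Work

### 2.1 Objective Reduction and the Hypervolume Indicator

Objectives have been selected according to their correlation (Deb and Saxena, 2006), and selected or aggregated according to the dominance relation (Brockhoff and Zitzler, 2009, 2010). The preprint arXiv:2612.42036 studies the dimension of scores that preserve comparisons or Pareto optimality. The hypervolume of a given set can be estimated by sampling (Bringmann and Friedrich, 2010) or by random scalarizations (Golovin and Zhang, 2020). These two methods yield estimators, not a problem with fewer objectives. We are not aware of earlier bounds on the number of objectives needed to preserve the indicator.

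### 2.2 Dimensionality Reduction

Euclidean distances among $m$ points can be preserved within $1\pm\varepsilon$ in dimension $O(\varepsilon^{-2}\log m)$ (Johnson and Lindenstrauss, 1984). This is optimal unless $\varepsilon$ is very small (Larsen and Nelson, 2017). Magen (2002) extended the upper bound to volumes of simplices.

The hypervolume of pairs is governed by $\ell_1$ distances, for which no such lemma holds (Brinkman and Charikar, 2005). Distances in a bounded range can nevertheless be preserved in logarithmic dimension (Kushilevitz et al., 2000; Bartal and Gottlieb, 2015). For embedding a star with distortion $1+\varepsilon$, Lee and Moharrami (2013) proved the lower bound $\Omega(\varepsilon^{-2}\log m/\log(1/\varepsilon))$. Our lower bound has the exponent three.

Several ideas are taken from this literature. The reduction samples coordinates sparsely, as Kushilevitz et al. do, and adds them in buckets, as Cormode and Muthukrishnan (2005) do. One step of the lower bound is an encoding argument modeled on those of Larsen and Nelson (2017) and Liberty et al. (2016).

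## 3 Theoretical Foundations

When do two objective sets have nearly the same indicator? Can this be verified without evaluating unions of boxes? This section gives a definition and a sufficient condition.

### 3.1 Faithful Objective Sets

Let $X$ be a set of $m\ge2$ solutions. An objective set $\mathcal F$ consists of functions $f_1,\dots,f_k:X\to\mathbb R$ to be minimized, together with a reference point $r$ such that $f_i(x)<r_i$ for all $i$ and $x$. We describe it by its *log gains*
$$c_i(x)=\ln(r_i-f_i(x)).$$
Any list of real functions on $X$ arises in this way. A solution $x$ has the box $Q_x=\prod_i[0,e^{c_i(x)}]$. For nonempty $P,S\subseteq X$, put
$$I_{\mathcal F}(P)=\operatorname{vol}\Big(\bigcup_{x\in P}Q_x\Big),\qquad \varphi_{\mathcal F}(S)=\sum_i\max_{x\in S}c_i(x).$$
Thus $I$ is the hypervolume indicator, and $\varphi(S)$ is the logarithm of the hypervolume of the ideal point of $S$. We drop the braces around singletons.

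DEFINITION 1: *An objective set $\mathcal G$ on $X$ is* $(\mu,\varepsilon)$-faithful *to $\mathcal F$ if $|\ln I_{\mathcal G}(P)-\ln I_{\mathcal F}(P)|\le\varepsilon$ for all $P\subseteq X$ with $1\le|P|\le\mu$.*

In that case, a population of size $\mu$ that is optimal for $\mathcal G$ is within a factor $e^{2\varepsilon}$ of optimal for $\mathcal F$.

**Example 1** Let $k=m$, and let $c_i(x_j)$ be $1$ for $i=j$ and $0$ otherwise. Then $I(\{x_i,x_j\})/I(x_i)=2-1/e$ for $i\ne j$. If objectives $i$ and $j$ are both omitted, this ratio becomes $1$, however the remaining objectives are rescaled. A $(2,0.2)$-faithful subset must therefore keep at least $m-1$ objectives.

For nonnegative log gains, we represent $x$ by the set
$$B_x=\{(i,t):0<t\le c_i(x)\}\subseteq\{1,\dots,k\}\times(0,\infty).$$
For such sets, $|\cdot|$ denotes total length, and for their Cartesian powers it denotes product measure. Then $\varphi(S)=|\bigcup_{x\in S}B_x|$ and $\operatorname{vol}(\bigcap_{x\in S}Q_x)=\exp|\bigcap_{x\in S}B_x|$. Inclusion–exclusion and the exponential series give
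$$I(P)=1+\sum_{j\ge1}\frac1{j!}\Big|\bigcup_{x\in P}B_x^{\,j}\Big|.\tag{1}$$

### 3.2 Comparing Hypervolumes by Ideal Points

Let the *leader* $x_S$ of $S$ be a member with largest $\varphi(x)$, with ties broken by a fixed order. Define
$$\rho(S)=\varphi(S)-\varphi(x_S),\qquad v_y=\varphi(x_S)-\varphi(y),\qquad V(S)=\sum_{y\in S}e^{v_y},$$
$$M(S)=|S|\,\rho(S)+\rho(S)^2+V(S).$$
For $y\in S$ all these numbers are nonnegative. Moreover, $V$ is at least each of $|S|$, $\sum_{y\in S}v_y$, and $\sum_{y\in S}v_y^2$.

Call two objective sets *matched* if their values $\varphi(x)$ agree on single solutions. Matched sets have the same $x_S$, $v_y$, and $V$.

THEOREM 1: *Let $\alpha,\beta\ge0$, and suppose that*
$$\varphi_{\mathcal G}(S)\le\varphi_{\mathcal F}(S)+\beta+\alpha M_{\mathcal F}(S)\quad\text{for all nonempty }S\subseteq P.$$
*If $\alpha=0$, or if $\mathcal F$ and $\mathcal G$ are matched, then*
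$$\ln I_{\mathcal G}(P)\le\ln I_{\mathcal F}(P)+\beta+3\alpha|P|.$$

The two sets may have different sizes. The case $\alpha=0$ is a Slepian-type inequality, akin to those for infinitely divisible vectors (Samorodnitsky and Taqqu, 1994), and the interpolation below is the usual method for such results. The term $\alpha M$ is the additional ingredient that yields the sharp upper bound.

PROOF: Take any log gains $c_i$ and multiply them by weights $w_i\ge0$. By inclusion–exclusion, the volume $I$ of the resulting region $D=\bigcup_{x\in P}Q_x$ is a smooth function of $w$. For $\mathbf u\in D$, let $S(\mathbf u)=\{x\in P:\mathbf u\in Q_x\}$.

Let $w_i>0$. A line in direction $i$ that meets $D$ does so in a segment of length $e^{w_ia}$, where $a$ is the largest $c_i(x)$ among the boxes meeting the line. The box attaining $a$ contains the whole segment, so $a=\max_{x\in S(\mathbf u)}c_i(x)$ at every point $\mathbf u$ of it. By Fubini's theorem,
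$$\frac{\partial I}{\partial w_i}=\int_D\max_{x\in S(\mathbf u)}c_i(x)\,d\mathbf u.$$

Now let $\mathcal H_t$ consist of the log gains of $\mathcal F$ multiplied by $1-t$, together with those of $\mathcal G$ multiplied by $t$. Its hypervolume is that of $\mathcal F$ at $t=0$ and that of $\mathcal G$ at $t=1$. For $0<t<1$,
$$\frac d{dt}\ln I_{\mathcal H_t}(P)=\mathbb E\big[\varphi_{\mathcal G}(S)-\varphi_{\mathcal F}(S)\big],$$
where $S=S(\mathbf u)$ for a uniform point $\mathbf u$ of the region of $\mathcal H_t$. This settles the case $\alpha=0$.

In the matched case, $\mathcal H_t$ is matched with both sets. Whenever $\varphi_{\mathcal G}(S)>\varphi_{\mathcal F}(S)$, we have $\rho_{\mathcal H_t}(S)\ge\rho_{\mathcal F}(S)$ and hence $M_{\mathcal H_t}(S)\ge M_{\mathcal F}(S)$. The integrand is thus always at most $\beta+\alpha M_{\mathcal H_t}(S)$, and Lemma 1 completes the proof. □

LEMMA 1: *For any objective set and a uniform point $\mathbf u$ of $D=\bigcup_{x\in P}Q_x$, we have $\mathbb E\,M(S(\mathbf u))\le3|P|$.*

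PROOF: Fix $x\in P$ and scale the axes so that $Q_x=[0,1]^k$. The box of $y$ then has the sides $g_i(y)=e^{c_i(y)-c_i(x)}$. For a nonempty index set $T$, let $D_T$ consist of the points of $D$ whose coordinates exceed $1$ exactly on $T$.

Let $\mathbf u\in Q_x$ and $y\in S(\mathbf u)$. The section of $D_T$ that agrees with $\mathbf u$ outside $T$ contains $\prod_{i\in T}(1,g_i(y)]$. As the sets $D_T$ are disjoint,
$$\operatorname{vol}(D)\ge\int_{Q_x}\ \sum_{T\ne\emptyset}\ \max_{y\in S(\mathbf u)}\prod_{i\in T}(g_i(y)-1)_+\,d\mathbf u.$$

Given $\mathbf u$, assign each index $i$ to a member $y$ of $S=S(\mathbf u)$ that maximizes $g_i(y)$. This maximum is at least $1$, since $x\in S$. Let $T_y$ be the set of indices assigned to $y$, and let $s_y=\sum_{i\in T_y}\ln g_i(y)$. Then $\sum_ys_y=\varphi(S)-\varphi(x)\ge\rho(S)$. Keeping only those $T$ that lie inside some $T_y$, we see that the integrand is at least
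$$\sum_{y\in S}(e^{s_y}-1)\ge\rho(S)+\frac{\rho(S)^2}{2|S|}.$$
Hence $\mathbb E[\mathbf 1_{x\in S}(\rho+\rho^2/(2|S|))]\le1$. Summing over $x\in P$ gives $\mathbb E[|S|\rho+\rho^2/2]\le|P|$.

Finally, $e^{v_y}\le\operatorname{vol}(D)/\operatorname{vol}(Q_y)=1/\Pr(y\in S)$. Therefore $\mathbb E\,V\le|P|$. □

## 4 Computing Faithful Objective Sets

### 4.1 A Randomized Algorithm

Adding a constant to a log gain multiplies all hypervolumes by the same factor, which can be undone in any one new objective. We may therefore assume that $c_i\ge0$.

Algorithm 1 places random thresholds on the original objectives. Each new objective counts how many of its own thresholds a solution passes. One further objective corrects the volumes of single solutions.

> **Algorithm 1** Reduction by counting thresholds
>
> 1. Given $m,\mu,\varepsilon$ and a failure probability $p$, set $\theta=\varepsilon/256$, $L=\ln(6m^2/p)$, $\gamma=\theta/\mu$, $d=\lceil\mu^2L/\theta^3\rceil$, and $\lambda=\gamma d$.
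> 2. Draw independent Poisson processes $\Pi_1,\dots,\Pi_d$ of intensity $\gamma$ on $\{1,\dots,k\}\times(0,\infty)$.
> 3. Output the objective set $\mathcal G$ with the log gains
> $$c'_j(x)=\frac{\Pi_j(B_x)}{\lambda}\quad(1\le j\le d),\qquad c'_0(x)=\varphi_{\mathcal F}(x)-\sum_{j=1}^dc'_j(x).$$

THEOREM 2: *Let $\mu\ge1$, $0<\varepsilon\le1$, and $0<p<1$. For every $\mathcal F$ with nonnegative log gains, Algorithm 1 returns $O(\mu^2\varepsilon^{-3}\log(m/p))$ objectives that are $(\mu,\varepsilon)$-faithful to $\mathcal F$ with probability at least $1-p$.*

The proof is given in Appendix A. The bound depends neither on $k$ nor on the range of the objective values. The thresholds are drawn without looking at any solution, so $X$ may be an entire search space. For $X=\{0,1\}^n$ and constant $p$, the bound is $O(\mu^2\varepsilon^{-3}n)$.

The objectives $c'_1,\dots,c'_d$ are monotone in the original log gains, but $c'_0$ need not be. No guarantee on the dominance relation is claimed.

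### 4.2 A Matching Lower Bound

THEOREM 3: *There are absolute constants $\varepsilon_0,\kappa,C>0$ such that the following holds for all $\mu\ge2$, $0<\varepsilon\le\varepsilon_0$, and $m\ge(\mu/\varepsilon)^C$. For some objective set $\mathcal F$ on $m$ solutions, every $(\mu,\varepsilon)$-faithful set has at least $\kappa\mu^2\varepsilon^{-3}\ln m$ objectives. Moreover, $\mathcal F$ can be chosen so that two of its objectives induce its entire weak dominance relation.*

The proof, in Appendix B, has two steps that explain the exponents. We first build an instance in which one solution must spread a constant part of its log gain over about $\mu\varepsilon^{-2}\log m$ new objectives. We then take many independent copies of it. Any $\mu$ of the copies must use nearly disjoint objectives, which costs a further factor $\mu/\varepsilon$.

### 4.3 An Exact Algorithm

Finding a minimum dominance-preserving subset is $\mathcal{NP}$-hard (Brockhoff and Zitzler, 2009). In contrast, a smallest set of new objectives that preserves all hypervolumes can be found by bipartite matching. The argument resembles the decomposition of $\ell_1$ metrics into nested cuts (Deza and Laurent, 1997).

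THEOREM 4: *Let $\mathcal L$ be the family of all sets $\{x:f_i(x)\le t\}$ other than $\emptyset$ and $X$, and suppose that $\mathcal L\ne\emptyset$. The minimum size of an $(m,0)$-faithful set equals the largest size of an antichain in $(\mathcal L,\subseteq)$.*

PROOF: Write $c_i=\min_Xc_i+\sum_A\nu_i(A)\mathbf 1_A$, where $A$ runs over the chain of nontrivial sublevel sets of $f_i$ and $\nu_i(A)>0$. Then $\nu=\sum_i\nu_i$ has support $\mathcal L$, and
$$\ln\operatorname{vol}\Big(\bigcap_{x\in S}Q_x\Big)=\sum_i\min_Xc_i+\sum_{A\supseteq S}\nu(A).$$
The volumes of all unions and those of all intersections determine each other by inclusion–exclusion. The latter determine $\nu$ by downward induction on $S$. An $(m,0)$-faithful set therefore has the same family $\mathcal L$, and its objectives cover $\mathcal L$ by chains.

Conversely, given a partition of $\mathcal L$ into chains $\mathcal K$, use the log gains $\sum_{A\in\mathcal K}\nu(A)\mathbf 1_A$ and add $\sum_i\min_Xc_i$ to one of them. This reproduces all intersection volumes. By the theorem of Dilworth (1950), the least number of chains equals the largest size of an antichain. □

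## 5 Applications

### 5.1 Merging Nearly Nonconflicting Objectives

The pairwise $\delta$-errors of Brockhoff and Zitzler (2009) give a hypervolume guarantee after two changes. They must be measured on log gains, and the gains of similar objectives must be multiplied instead of omitted.

COROLLARY 1: *Partition the objectives into groups and choose a representative in each. Suppose that for each objective $j$, with representative $i$, there is a $\delta_j\ge0$ such that $c_i(x)\ge c_i(y)$ implies $c_j(x)\ge c_j(y)-\delta_j$. Replace each group by the sum of its log gains. Then the hypervolume of every population, of any size, changes by a factor between $\exp(-\sum_j\delta_j)$ and $1$.*

PROOF: Merging cannot increase $\varphi(S)$. Evaluating each group at a member of $S$ that maximizes its representative shows that $\varphi(S)$ decreases by at most $\sum_j\delta_j$. Apply Theorem 1 with $\alpha=0$ in both directions. □

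### 5.2 Additive Embeddings in $\ell_1$

Every objective set satisfies
$$\|c(x)-c(y)\|_1=\ln I(x)+\ln I(y)-2\ln\big(I(x)+I(y)-I(\{x,y\})\big).\tag{2}$$

COROLLARY 2: *There is an absolute constant $C'$ such that the following holds for all sufficiently small $\varepsilon$ and all $m\ge\varepsilon^{-C'}$. The least $d$ such that any $m$ points in the unit ball of any $\ell_1^k$ can be mapped into $\ell_1^d$, with all distances changed by at most $\varepsilon$, is $\Theta(\varepsilon^{-3}\log m)$.*

PROOF: Splitting each coordinate into its positive and negative part is an isometry into the nonnegative orthant. For nonnegative log gains of norm at most $1$, the arguments of the logarithms in (2) lie in $[1,e]$. Theorem 2 with $\mu=2$ thus gives the upper bound.

For the lower bound, take the standard instance of Appendix B for $\mu=2$ and a suitable constant multiple of $\varepsilon$. It lies in the unit ball and contains the origin. Translate a given embedding so that it fixes the origin, and split the coordinates. By $I(x)=e^{\|c(x)\|_1}$ and (2), the resulting $2d$ objectives are $(2,O(\varepsilon))$-faithful. □

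The upper bound is of the kind that bounded-range embeddings provide. The new part is the lower bound.

## 6 Conclusion

For $\mu\ge2$, small $\varepsilon$, and $m\ge(\mu/\varepsilon)^C$, preserving the hypervolume indicator takes $\Theta(\mu^2\varepsilon^{-3}\log m)$ objectives in the worst case. This number is not governed by the dominance relation. The upper bound applies when dominance needs $m/2$ objectives, and the lower bound is attained when dominance needs two.

These are worst-case results, and the constants are far too large for problems with a few dozen objectives. In that range, the instance-dependent Theorem 4 and Corollary 1 are the relevant statements. Faithfulness also controls only the indicator values, not the relative error of very small hypervolume contributions. The optimal number of objectives for $m<(\mu/\varepsilon)^C$ is not determined here.

## Appendix A Correctness Proof for the Randomized Algorithm

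We use two standard tail bounds (Boucheron et al., 2013, Chapter 2).

- A Poisson variable of mean $a$ exceeds $a+\sqrt{2a\tau}+\tau$ with probability at most $e^{-\tau}$. It falls below $a-\sqrt{2a\tau}$ with probability at most $e^{-\tau}$.
- A sum of $d$ independent copies of a variable $W\ge0$ falls below $d\,\mathbb EW-\sqrt{2d\tau\,\mathbb EW^2}$ with probability at most $e^{-\tau}$.

We also need an averaged version of the output. Let $Z(x)$ be the number of points in $B_x$ of one Poisson process of intensity $\gamma$. The objective set $\mathcal F_\gamma$ has, for each nonempty $A\subseteq X$, the log gain
$$\gamma^{-1}\,\mathbb E\,\#\big\{l\in\{1,2,\dots\}:\{x:Z(x)\ge l\}=A\big\}\cdot\mathbf 1_A.$$
We mark its quantities by the subscript $\gamma$. Then $\varphi_\gamma(S)=\gamma^{-1}\mathbb E\max_{x\in S}Z(x)$. In particular, $\mathcal F$, $\mathcal F_\gamma$, and $\mathcal G$ are matched.

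PROOF OF THEOREM 2: The parameters satisfy $L/\lambda\le\theta^2/\mu$, and $\Pi=\sum_j\Pi_j$ is a Poisson process of intensity $\lambda$. For each $S$ with $1\le|S|\le\mu$, put
$$W_j=\max_{y\in S}\Pi_j(B_y)-\Pi_j(B_{x_S}).$$
These are independent copies of the variable $W$ of Lemma 3 below.

With $\tau=|S|L$, apply the upper tail bound to $\Pi(\bigcup_{y\in S}B_y\setminus B_{x_S})$ and the lower tail bound to $\sum_jW_j$. With $\tau=L$, apply both Poisson bounds to $\Pi(B_y\setminus B_x)$ for all ordered pairs $x,y$. The probability that any of these bounds fails is at most
$$2\sum_{s\ge1}(me^{-L})^s+2m^2e^{-L}\le6m^2e^{-L}=p.$$
Assume that none fails. Fix $P$ with $|P|\le\mu$ and a nonempty $S\subseteq P$, and write $x=x_S$.

*The hypervolume does not grow much.* Let $u=M_{\mathcal F}(S)/\mu$. The set $\bigcup_{y\in S}B_y\setminus B_x$ has length $\rho_{\mathcal F}$, and it contains at least $\sum_jW_j$ points of $\Pi$. Hence
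$$\lambda^{-1}\sum_jW_j\le\rho_{\mathcal F}+\theta\sqrt{2u}+\theta^2.$$
For $y\in S$, we have $|B_y\setminus B_x|\le\rho_{\mathcal F}$ and $|B_x\setminus B_y|\le\rho_{\mathcal F}+v_y\le M_{\mathcal F}$. Therefore
$$c'_0(y)-c'_0(x)=\Big(|B_y\setminus B_x|-\frac{\Pi(B_y\setminus B_x)}\lambda\Big)+\Big(\frac{\Pi(B_x\setminus B_y)}\lambda-|B_x\setminus B_y|\Big)\le2\theta\sqrt{2u}+\theta^2.$$
Since
$$\rho_{\mathcal G}=\lambda^{-1}\sum_jW_j+\max_{y\in S}\big(c'_0(y)-c'_0(x)\big),\tag{3}$$
we obtain $\varphi_{\mathcal G}(S)-\varphi_{\mathcal F}(S)\le3\theta\sqrt{2u}+2\theta^2\le3\theta(1+u)$. Theorem 1 gives
$$\ln I_{\mathcal G}(P)\le\ln I_{\mathcal F}(P)+12\theta.$$

*The hypervolume does not shrink much.* Let $\Delta=\rho_\gamma(S)-\rho_{\mathcal G}(S)$, suppose that $\Delta>0$, and now put $u=(|S|\rho_\gamma+V)/\mu$. The last term of (3) is nonnegative. The lower tail bound, Lemma 3, and $|S|\le V$ therefore yield
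$$\Delta^2\le\frac{2|S|L\,\mathbb EW^2}{\gamma\lambda}\le2\theta^2u+256\theta^3u^2\le\theta^2(1+u)^2.$$
Moreover, $u\le M_{\mathcal G}(S)/\mu+\Delta$. It follows that
$$\varphi_\gamma(S)-\varphi_{\mathcal G}(S)=\Delta\le2\theta\big(1+M_{\mathcal G}(S)/\mu\big),$$
which also holds if $\Delta\le0$. Theorem 1 gives $\ln I_\gamma(P)\le\ln I_{\mathcal G}(P)+8\theta$. Together with Lemma 2,
$$\ln I_{\mathcal F}(P)\le\ln I_{\mathcal G}(P)+32\theta.$$
Both errors are less than $\varepsilon$. □

LEMMA 2: *For all $\gamma>0$ and all $P$, we have $\ln I_{\mathcal F}(P)\le\ln I_\gamma(P)+24\gamma|P|$.*

PROOF: We compare the intensities $\gamma$ and $2\gamma$. Fix $S$ and let $Z'$ be an independent copy of $Z$. For $y\in S$, put $U_y=\max_SZ-Z(y)$ and $U'_y=\max_SZ'-Z'(y)$. Then
$$2\gamma\big(\varphi_\gamma(S)-\varphi_{2\gamma}(S)\big)=\mathbb E\big[\max_SZ+\max_SZ'-\max_S(Z+Z')\big]=\mathbb E\min_{y\in S}(U_y+U'_y).$$
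Let $z\in S$ maximize $v_z$. For all $y\in S$,
$$\mathbb EU_y=\gamma(\rho_\gamma+v_y)\le\gamma(\rho_\gamma+v_z).$$
Let $a$ and $a'$ be the first maximizers of $Z$ and $Z'$ in $S$, so that $U_a=U'_{a'}=0$. We claim that
$$\min_y(U_y+U'_y)\le U_zU'_a+U'_zU_{a'}.$$
If $U_z=U'_z=0$, the left side vanishes. If $U_z\ge1$, take $y=a$, and if $U'_z\ge1$, take $y=a'$. As the variables are integers, this covers all cases. By independence,
$$\varphi_\gamma(S)-\varphi_{2\gamma}(S)\le\gamma(\rho_\gamma+v_z)^2.$$

Next, $\mathbb E[Z'(y)-Z'(z)]\ge0$ for all $y\in S$. Jensen's inequality with respect to $Z'$ gives
$$2\gamma(\rho_{2\gamma}+v_z)=\mathbb E\max_{y\in S}\big[Z(y)-Z(z)+Z'(y)-Z'(z)\big]\ge\mathbb EU_z=\gamma(\rho_\gamma+v_z).$$
Hence $\varphi_\gamma(S)-\varphi_{2\gamma}(S)\le4\gamma(\rho_{2\gamma}+v_z)^2\le8\gamma M_{2\gamma}(S)$. By Theorem 1,
$$\ln I_\gamma(P)\le\ln I_{2\gamma}(P)+24\gamma|P|.$$
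Summing this over the intensities $\gamma/2,\dots,\gamma/2^j$ gives $\ln I_{\gamma/2^j}(P)\le\ln I_\gamma(P)+24\gamma|P|$.

Finally, $\max_SZ\ge1$ whenever the process meets $\bigcup_{x\in S}B_x$. Thus $\varphi_{\gamma'}(S)\ge(1-e^{-\gamma'\varphi_{\mathcal F}(S)})/\gamma'$, and the right side tends to $\varphi_{\mathcal F}(S)$ as $\gamma'\to0$. Theorem 1 with $\alpha=0$ shows that $\ln I_{\mathcal F}(P)\le\ln I_{\gamma/2^j}(P)+o(1)$ as $j\to\infty$. □

LEMMA 3: *The variable $W=\max_SZ-Z(x_S)$ satisfies $\mathbb EW=\gamma\rho_\gamma$ and*
$$\mathbb EW^2\le\gamma\rho_\gamma+128\gamma^2\big(|S|\rho_\gamma^2+V\big).$$

PROOF: The mean follows from the formula for $\varphi_\gamma$. Put $K_y=Z(y)-Z(x_S)$ and $Y_y=(K_y)_+$. Then $W=\max_{y\in S}Y_y$, and so
$$W^2\le W+\sum_{y\in S}Y_y(Y_y-1).$$
Write $K_y=\xi-\zeta$, where $\xi$ and $\zeta$ are independent Poisson variables with means $a=\gamma|B_y\setminus B_{x_S}|$ and $a+\gamma v_y$. Terms with $a=0$ vanish, so let $a>0$.

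We have $Y_y\le\xi$. Also, $Y_y$ is stochastically dominated by $(\xi-\xi')_+$, where $\xi'$ is an independent copy of $\xi$. Therefore
$$\mathbb E\,Y_y(Y_y-1)\le\min(a^2,a).$$
In the other direction, $2\,\mathbb E|K_y|\ge\mathbb E|K_y-\mathbb EK_y|\ge\mathbb E|\xi-a|$. By Hölder's inequality,
$$(\mathbb E|\xi-a|)^2\ge\frac{\big(\mathbb E(\xi-a)^2\big)^3}{\mathbb E(\xi-a)^4}=\frac{a^2}{1+3a}\ge\frac{\min(a^2,a)}4.$$
Since $\mathbb E|K_y|=2\,\mathbb EY_y+\gamma v_y\le\gamma(2\rho_\gamma+v_y)$, we conclude that
$$\mathbb E\,Y_y(Y_y-1)\le16\gamma^2(2\rho_\gamma+v_y)^2\le128\gamma^2(\rho_\gamma^2+v_y^2).$$
Now sum over $y\in S$. □

## Appendix B Proof of the Lower Bound

All implied constants are absolute, $\mu\ge2$, and $\varepsilon$ is below a sufficiently small absolute constant.

Call an objective set *standard* if its log gains are nonnegative, $\|c(x)\|_1\le1$ for all $x$, and $c(o)=0$ for a designated solution $o$. An *$\varepsilon$-model* of it is a $(\mu,\varepsilon)$-faithful set with nonnegative log gains $c'$ and $c'(o)=0$ that preserves all distances $\|c(x)-c(y)\|_1$ up to an additive $\varepsilon$.

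PROOF OF THEOREM 3: By Lemma 4, and after changing $\varepsilon$ by a constant factor, it suffices to construct a standard instance all of whose $\varepsilon$-models are large.

Let $\ell\ge\ln(\mu/\varepsilon)$, and let $N$ and $\sigma$ be as in Lemma 5. Take $J=\lceil\mu^2/\varepsilon\rceil$ copies of the instance of that lemma, with their solutions $o$ identified. Each copy has its own objectives, in which the solutions of the other copies have log gain zero. The result is standard and has at most $e^{C\ell}$ solutions, for an absolute constant $C$. Choose $\ell=(\ln m)/C$, which is admissible because $m\ge(\mu/\varepsilon)^C$. Add duplicates of $o$ to reach $m$ solutions.

Consider an $\varepsilon$-model with $d$ objectives. We show that $d=\Omega(\mu N/\varepsilon)$, which is $\Omega(\mu^2\varepsilon^{-3}\ln m)$. We may assume that $d\le\lceil\mu N/\varepsilon\rceil$. Apply Lemma 5 to each copy. For each of the $J$ tops $t$, the set $B_t$ of the model then has a subset $B'_t$ of length $\sigma$ inside
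$$\Lambda=\{1,\dots,d\}\times(0,100/N].$$

Define the *overlap* of a list of sets as the sum of their lengths minus the length of their union. It equals the integral of $(\text{multiplicity}-1)_+$, so it cannot grow when the sets shrink.

Let $P$ consist of $\mu$ distinct tops. By (1), its true hypervolume is $1+\mu(e-1)$. In the model, a union bound on the terms $j\ge2$ of (1) gives
$$I(P)\le1+\sum_{t\in P}\big(I(t)-1\big)-\operatorname{overlap}(B_t:t\in P).$$
Since $I(t)\le e^{1+\varepsilon}$ and $I(P)\ge e^{-\varepsilon}(1+\mu(e-1))$, this overlap is at most $9\varepsilon\mu$.

Now draw $\mu$ tops independently and uniformly. A repetition occurs with probability at most $\mu^2/J\le\varepsilon$, and the overlap of the sets $B'_t$ never exceeds $\mu$. Their expected overlap is therefore at most $10\varepsilon\mu$.

On the other hand, let $\pi(\omega)$ be the fraction of all tops $t$ with $\omega\in B'_t$, so that $\int_\Lambda\pi=\sigma$. The expected overlap equals $\int_\Lambda\psi(\pi)$, where
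$$\psi(z)=\mu z-1+(1-z)^\mu.$$
This function is convex on $[0,1]$, and $\psi'(z)\ge\mu(1-e^{-\mu z/2})\ge\frac\mu4\min(1,\mu z)$. Hence $\psi(z)\ge\frac z2\psi'(\frac z2)\ge\frac{\mu z}{16}\min(1,\mu z)$. By Jensen's inequality,
$$10\varepsilon\mu\ge|\Lambda|\,\psi\Big(\frac\sigma{|\Lambda|}\Big)\ge\frac{\mu\sigma}{16}\min\Big(1,\frac{\mu\sigma}{|\Lambda|}\Big).$$
For $\varepsilon<\sigma/160$, this forces $100d/N=|\Lambda|\ge\mu\sigma^2/(160\varepsilon)$, as required.

For the last assertion, add two objectives whose log gains at the $j$th solution are $\varepsilon j/m$ and $-\varepsilon j/m$. These two alone make all solutions incomparable, so they induce the dominance relation of the enlarged set. They change each $\varphi(S)$ by at most $\varepsilon$. By Theorem 1, a $(\mu,\varepsilon)$-faithful set for the enlarged instance is $(\mu,2\varepsilon)$-faithful for the original one. It thus suffices to start from the instance for $2\varepsilon$. □

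LEMMA 4: *If a standard instance has a $(\mu,\varepsilon)$-faithful set with $d$ objectives, then it has an $O(\varepsilon)$-model with $d$ objectives.*

PROOF: For a standard instance, the arguments of the logarithms in (2) lie in $[1,e]$. Hence every $(2,O(\varepsilon))$-faithful set preserves distances up to $O(\varepsilon)$.

Subtract $c'(o)$ from all vectors $c'(x)$ of the given set. The result is $(\mu,2\varepsilon)$-faithful. Both $\|c'(x)\|_1$ and $\sum_ic'_i(x)$ now equal $\|c(x)\|_1+O(\varepsilon)$, so the negative part of $c'(x)$ has norm $O(\varepsilon)$.

Replace all negative entries by zero. This increases $\varphi(S)$ by at most the norm of the negative part of any one member of $S$. By Theorem 1 with $\alpha=0$, the new set is $(\mu,O(\varepsilon))$-faithful. It therefore also preserves distances up to $O(\varepsilon)$. □

For the remaining two lemmas, let $\ell\ge\ln(\mu/\varepsilon)$ and
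$$\eta=500\varepsilon,\qquad N_0=\lceil\ell/\eta^2\rceil,\qquad N=(\mu-1)N_0,\qquad d^*=\lceil\mu N/\varepsilon\rceil.$$
Then $N$ and $d^*$ are $e^{O(\ell)}$, and $N$ is large because $\varepsilon$ is small. Let $\Omega$ be a set of $N$ objectives, divided into $\mu-1$ blocks of size $N_0$. A subset $y\subseteq\Omega$ stands for a solution with the log gains $\mathbf 1_y/N$. We write $\|y\|=\#y/N$.

LEMMA 5: *There is an absolute constant $\sigma\in(0,1]$ with the following property. Some standard instance with $e^{O(\ell)}$ solutions has a solution $t$, called its* top*, such that $\|c(t)\|_1=1$ and, in every $\varepsilon$-model with at most $d^*$ objectives, the entries of $c'(t)$ that are at most $100/N$ sum to at least $\sigma$.*

PROOF: Take the code $\mathcal C$ and the $n_0$ probes of Lemma 6. Let
$$n=d^*+(2n_0+1)\,d^*\lceil\log_2(2d^*/\varepsilon+1)\rceil=e^{O(\ell)}.$$
Each tuple $(y_1,\dots,y_n)\in\mathcal C^n$ defines an instance. Its labeled solutions are $o=\emptyset$, $t=\Omega$, the probes, the codewords $y_1,\dots,y_n$, and the complements of these codewords.

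Suppose that none of these instances has the stated property. For each, fix a violating model and pad it with zero log gains to $d^*$ objectives. We describe each model by a record that is too short to distinguish all tuples. Write $\tau=c'(t)$, and note that all vectors of the model have norm at most $2$.

*Step 1: Codewords are close to vertices of the box $[0,\tau]$.* All real $a,b,s\ge0$ satisfy
$$\min(a,|s-a|)\le\big(a+|s-a|-s\big)+\big(b+|s-b|-|a-b|\big).\tag{4}$$
Indeed, if $a\le s$, then the first bracket is zero, and the second is at least $s-a$ for $b\le a$ and at least $a$ for $b\ge a$. If $a>s$, then the first bracket is $2(a-s)$ and the second is at least $-(a-s)$.

For a codeword $y$ of the instance, apply (4) with $a=c'_i(y)$, $b=c'_i(\Omega\setminus y)$, and $s=\tau_i$, and sum over $i$. The right side becomes a signed sum of the six distances among $o,t,y,\Omega\setminus y$. In the original instance this signed sum is zero, so in the model it is at most $6\varepsilon$. Hence there is an index set $T(y)$ with
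$$\|c'(y)-\tau\mathbf 1_{T(y)}\|_1\le6\varepsilon.$$
For a set $R$ of at most $\mu-1$ probes, let $h_i=\max_{q\in R}c'_i(q)$, with $h_i=0$ if $R=\emptyset$. In the model, we then have
$$\Big|\varphi(\{y\}\cup R)-\sum_ih_i-\sum_{i\in T(y)}(\tau_i-h_i)_+\Big|\le6\varepsilon.\tag{5}$$

*Step 2: Few indices suffice for the last sum.* Call $i$ *heavy* if $\tau_i>100/N$, and *light* otherwise. There are at most $N/50$ heavy indices. By assumption, the light entries have a sum $\sigma'<\sigma$.

If $\sigma'>0$, draw $s=\lfloor N/50\rfloor$ light indices independently with probabilities $\tau_i/\sigma'$. The average of
$$\sigma'\,\mathbf 1_{i\in T(y)}\,(\tau_i-h_i)_+/\tau_i$$
over the sample is an unbiased estimate of the light part of the last sum in (5), and its terms lie in $[0,\sigma]$. By Hoeffding's inequality, its error exceeds $\varepsilon$ with probability at most $2\exp(-2s\varepsilon^2/\sigma^2)$.

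There are at most $n(n_0+1)^{\mu-1}=e^{O(\mu\ell)}$ pairs $(y,R)$, and $s\varepsilon^2=\Omega(\mu\ell)$. Neither implied constant depends on $\sigma$. For a sufficiently small absolute $\sigma$, one sample is therefore accurate for all pairs.

Let $H$ consist of the heavy and the sampled indices, so that $|H|\le N/25$. We have found weights $w_i\ge0$ with $w_i\tau_i\le2$ such that the last sum in (5) is always within $\varepsilon$ of
$$\sum_{i\in T(y)\cap H}w_i(\tau_i-h_i)_+.\tag{6}$$

*Step 3: The record.* Record the set $H$ and the following numbers, each rounded down to a multiple of $\varepsilon/d^*$:

- $c'_i(q)$ for all indices $i$ and all probes $q$;
- $w_i\tau_i$ and $w_i(\tau_i-c'_i(q))_+$ for all $i\in H$ and all probes $q$.

These numbers lie in $[0,2]$, so this part takes at most $n$ bits. Also record $T(y_j)\cap H$ for $j=1,\dots,n$. There are at most
$$2^{n+nN/25}<2^{nN/8}\le|\mathcal C|^n$$
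possible records. Hence two different tuples have the same record.

Each $h_i$ is zero or a maximum of recorded quantities, and each term of (6) is a minimum of recorded quantities. The record thus determines both $\sum_ih_i$ and (6) up to $\varepsilon$. By (5) and Step 2, it determines the model's value $\varphi(S)$ up to $9\varepsilon$ for every nonempty $S$ consisting of at most one codeword and at most $\mu-1$ probes.

On all such sets, the values of $\varphi$ in the two models differ by at most $18\varepsilon$. By Theorem 1 with $\alpha=0$, so do their log-hypervolumes. The true log-hypervolumes of the two instances then differ by at most $20\varepsilon$. But the tuples differ at some position $j$, and Lemma 6 provides a set $R$ for which the difference on $\{y_j\}\cup R$ is at least $\eta/24>20\varepsilon$. This is a contradiction. □

LEMMA 6: *There are a family $\mathcal C$ of at least $2^{N/8}$ subsets of $\Omega$ and a list of $n_0=e^{O(\ell)}$ subsets, called* probes*, such that for any distinct $y,y'\in\mathcal C$ some set $R$ of $\mu-1$ probes satisfies*
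$$\ln I(\{y'\}\cup R)-\ln I(\{y\}\cup R)\ge\eta/24.$$

PROOF: By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all subsets. Greedy selection thus gives at least $e^{N/8}$ subsets at pairwise distance at least $N/4$. Keep those of the most frequent cardinality. At least $e^{N/8}/(N+1)\ge2^{N/8}$ remain, and they form $\mathcal C$.

Fix a block $E$. For $z\in\{-1,0,1\}^E$ and $q\subseteq E$, write $z(q)=\sum_{\omega\in q}z_\omega$. Let $s=\|z\|_1\ge1$ and $j=\lceil(1+\eta)s/2\rceil\le s$. For a uniformly random $q$, the number $2z(q)-z(E)$ is a sum of $s$ independent signs. It is at least $\eta s$ with probability at least
$$2^{-s}\binom sj\ge\frac{\exp\big(-s(2j/s-1)^2\big)}{s+1}\ge\frac{\exp(-2\eta^2N_0-8)}{N_0+1}=e^{-O(\ell)}.$$
The first inequality is the entropy bound for binomial coefficients, combined with the fact that the relative entropy of a coin of bias $a$ with respect to a fair coin is at most $(2a-1)^2$.

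By a union bound over the $3^{N_0}$ vectors $z$, there are $e^{O(\ell)}$ subsets of $E$ such that for every $z$ one of them satisfies
$$2z(q)\ge z(E)+\eta\|z\|_1.$$
These subsets and the empty set are the probes of the block $E$.

Given distinct $y,y'\in\mathcal C$, let $z=\mathbf 1_y-\mathbf 1_{y'}$. Form $R$ by choosing in each block a probe that maximizes $z(q)$. Then $z(q)\ge0$ for all $q\in R$. Since $z(\Omega)=0$ and $\|z\|_1\ge N/4$, we also have $\sum_{q\in R}z(q)\ge\eta N/8$.

The members of $R$ are disjoint, so (1) gives
$$I(\{y\}\cup R)=e^{\|y\|}+\sum_{q\in R}\big(e^{\|q\|}-e^{\|y\cap q\|}\big),$$
and likewise for $y'$. Since $\|y\|=\|y'\|$,
$$I(\{y'\}\cup R)-I(\{y\}\cup R)=\sum_{q\in R}\big(e^{\|y\cap q\|}-e^{\|y'\cap q\|}\big)\ge\sum_{q\in R}\frac{z(q)}N\ge\frac\eta8.$$
Both hypervolumes lie in $[1,e]$. Their logarithms therefore differ by at least $\eta/(8e)\ge\eta/24$. □
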